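# Fréchet inequalities via one supporting hyperplane

Claude

*Autonomous unpublished manuscript*

**Abstract**

The worst-case expected loss of a sum of risks with unknown dependence is a basic quantity in risk management. Van Parys, Goulart and Embrechts expressed it as a recursive convex program, which is semidefinite for given marginal means and variances and linear for given marginal histograms. We give a short proof of their three theorems, for nonnegative Borel losses, from one supporting hyperplane in finite dimensions. The general program always has the value of the classical dual, and it is exact when the moments lie in the relative interior of their range. For positive variances, we solve the semidefinite program by rescaling a single univariate quadratic. For histograms with a common bin width, we use only that a sum of bins is a union of bins. Here the loss must be bounded or every bin must carry mass, and the statement can fail otherwise.

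## 1 Introduction

An insurer often knows something about each of its risks $X_1,\dots,X_d$ and nothing about how they move together. Let $\ell:\mathbb R\to[0,\infty)$ be a Borel loss function, and let $\mathcal M$ be the set of joint distributions that agree with the marginal information. The sharp upper bound on the expected loss of the aggregate is

$$F:=\sup_{\mathbb P\in\mathcal M}\int \ell(x_1+\dots+x_d)\,d\mathbb P. \tag{P}$$

Van Parys, Goulart and Embrechts (2016), henceforth VGE, reformulate (P) as a program that adds one risk at a time. Their Theorem 1 gives the general recursion, and their Theorems 2 and 3 are its two tractable forms. We reprove all three under the same numbers.

### 1.1 Background

The proof in VGE starts from duality for conic programs over measures (Shapiro, 2001) and rewrites the dual with epi-additions, or inf-convolutions. It then needs a closure lemma for each class of dual functions. For quadratics, this rests on a closed formula for the epi-sum and a Schur complement. For step functions, it rests on a coefficient calculation that is left to the reader.

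We know of no other proof of these theorems, but there are closely related results. Popescu (2007) reduces moment problems with a known covariance matrix to one dimension. Li et al. (2018) bound the range Value-at-Risk of a sum from marginal means and variances. The univariate formula in Theorem 2 belongs to this line of work. Padmanabhan et al. (2021) derive a compact linear program for tail probabilities of sums of integer-valued risks, using dynamic programming and repeated dualization.

Our tools are classical. Lemma 2 is the geometric argument of Isii (1962) and Kemperman (1968). The rescaling in Section 3 is the perspective of a convex function. A similar proportional splitting is used in risk sharing by Barrieu and El Karoui (2005).

### 1.2 Outline and contributions

Section 2 replaces the imported duality theorem by a one-paragraph argument. The passage from the classical dual to the recursion is already immediate in VGE, and we keep it. The simplifications lie in the two tractable classes.

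(i) **Means and positive variances (Section 3).** We need neither multivariate duality nor any epi-sum. Every variable of an optimal solution is a rescaled copy of one quadratic, and feasibility is Jensen's inequality. The proof also shows that three variables suffice, whatever $d$ is.

(ii) **Histograms with a common bin width (Section 4).** One identity for sums of intervals gives both the form of the auxiliary functions and the linear constraints. Empty bins are allowed if $\ell$ is bounded. VGE leave this proviso to their standing assumption of strong duality, and we show that it cannot be dropped.

Section 5 works out an example. Beyond elementary facts on convex sets, the proofs use one outside result.

**Fact 1** (Rockafellar, 1970, Theorem 23.4). *Let $V$ be a real-valued concave function on a convex set $C\subseteq\mathbb R^n$, and let $m$ lie in the relative interior of $C$. Then some affine function $A$ satisfies $A\ge V$ on $C$ and $A(m)=V(m)$.*

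### Notation

We write $[d]=\{1,\dots,d\}$, $\operatorname{ri}$ for relative interior, and $\operatorname{val}$ for the value of a program, with $\inf\emptyset=\infty$. Sums of sets are Minkowski sums. Quadratics and step functions are identified with their coefficient vectors.

## 2 Fréchet problems

### 2.1 Marginal information

For each $i\in[d]$ we are given a Borel map $g_i:\mathbb R\to\mathbb R^r$ and a vector $m_i\in\mathbb R^r$, both with last coordinate $1$. The set $\mathcal M$, assumed nonempty, consists of the distributions on $\mathbb R^d$ with $\int g_i(x_i)\,d\mathbb P=m_i$ for all $i$.

To multipliers $\lambda_i\in\mathbb R^r$ we attach the functions $f_i=\lambda_i^\top g_i$ and the *cost* $\sum_i\lambda_i^\top m_i$. The cost is the expectation of $\sum_i f_i(x_i)$ under any $\mathbb P\in\mathcal M$.

### 2.2 Duality

The classical dual program (D) minimizes the cost subject to

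$$\ell(x_1+\dots+x_d)\le f_1(x_1)+\dots+f_d(x_d) \tag{1}$$

for all $x\in\mathbb R^d$. The recursive program, (9) in VGE, has auxiliary variables $a_i:\mathbb R\to\mathbb R$. With its epi-additions written out, it reads

$$\begin{aligned}\inf\quad&\textstyle\sum_i\lambda_i^\top m_i\\ \text{s.t.}\quad&a_d=f_d,\qquad a_1\ge\ell,\\ &a_i(x+y)\le a_{i+1}(x)+f_i(y)\qquad\forall x,y\in\mathbb R,\ i\in[d-1].\end{aligned}\tag{R}$$

Setting $a_d=f_d$ only spares us from listing the step $i=d-1$ separately.

**Lemma 1** (Weak duality). $F\le\operatorname{val}(\mathrm D)\le\operatorname{val}(\mathrm R)$.

*Proof.* Chaining the constraints of (R) gives (1). Integrating (1) against $\mathbb P\in\mathcal M$ bounds the expected loss by the cost. ∎

**Lemma 2** (Supporting hyperplane). *Let $F<\infty$, and let $\Omega_i\subseteq\mathbb R$ satisfy $m_i\in\operatorname{ri}\operatorname{conv}g_i(\Omega_i)$ for all $i$. Then there are multipliers of cost at most $F$ such that (1) holds on $\Omega=\prod_i\Omega_i$ and $f_i\ge0$ on $\Omega_i$.*

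*Proof.* Put $g(x)=(g_1(x_1),\dots,g_d(x_d))$ and $C=\operatorname{conv}g(\Omega)=\prod_i\operatorname{conv}g_i(\Omega_i)$. Then $m=(m_1,\dots,m_d)\in\operatorname{ri}C$. For $y\in C$, let $V(y)$ be the supremum of the expected loss over finitely supported distributions on $\Omega$ under which $g$ has mean $y$. Clearly $V\ge0$ and $V(m)\le F$, and mixing distributions shows that $V$ is concave.

For each $y\in C$ we can write $m=\theta y+(1-\theta)y'$ with $y'\in C$ and $0<\theta<1$. Hence $\theta V(y)\le V(m)$, so $V$ is finite. Take $A$ from Fact 1. Since the last coordinates equal $1$, we can write $A(y)=\sum_i\lambda_i^\top y_i$ on $C$. The cost is $A(m)=V(m)\le F$. The point mass at $x\in\Omega$ gives $\ell(\sum_i x_i)\le V(g(x))\le A(g(x))$, which is (1).

Finally, (1) implies $\sum_i\inf_{\Omega_i}f_i\ge0$. Add constants with zero sum to the $f_i$ so that these infima become equal. They are then nonnegative, and neither (1) nor the cost has changed. ∎

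**Theorem 1.** *The programs (R) and (D) have the same value, so (R) is exact whenever strong duality holds. In particular, $\operatorname{val}(\mathrm R)=F$ if $m_i\in\operatorname{ri}\operatorname{conv}g_i(\mathbb R)$ for all $i$.*

*Proof.* Given multipliers feasible in (D), put

$$a_i(t)=\inf\{f_i(x_i)+\dots+f_d(x_d):x_i+\dots+x_d=t\}.\tag{2}$$

By (1), $a_i(t)\ge\ell(t)-\sum_{j<i}f_j(0)$. Thus $a_i$ is real-valued and $a_1\ge\ell$. Also $a_d=f_d$. Prepending $y$ to each decomposition of $x$ gives $a_i(x+y)\le a_{i+1}(x)+f_i(y)$. So (R) is feasible at the same cost, and Lemma 1 gives the first claim.

The last claim follows from Lemma 1 if $F=\infty$, and from Lemma 2 with $\Omega_i=\mathbb R$ otherwise. ∎

## 3 Fréchet inequalities from means and variances

Let $X_i$ have mean $\mu_i$ and standard deviation $\sigma_i>0$. Thus $g_i(t)=(t^2,2t,1)$ and $m_i=(\mu_i^2+\sigma_i^2,2\mu_i,1)$.

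**Definition 1.** Let $\mathcal Q_+$ be the set of nonnegative quadratics $c(t)=c_1t^2+2c_2t+c_3$. Equivalently, $\begin{pmatrix}c_1&c_2\\c_2&c_3\end{pmatrix}\succeq0$. Let $E_{\mathcal Q}$ be the set of $(u,v,w)\in\mathcal Q_+^3$ with

$$\begin{pmatrix}u_1-w_1&u_2-w_2&-u_1\\u_2-w_2&u_3+v_3-w_3&v_2-u_2\\-u_1&v_2-u_2&u_1+v_1\end{pmatrix}\succeq0.$$

**Lemma 3.** *A triple $(u,v,w)\in\mathcal Q_+^3$ lies in $E_{\mathcal Q}$ if and only if $w(x+y)\le u(x)+v(y)$ for all $x,y$.*

*Proof.* The quadratic form of the matrix at $(t,1,y)$ equals $u(t-y)+v(y)-w(t)$. Multiples of such vectors are dense in $\mathbb R^3$. ∎

**Theorem 2.** *If all $\sigma_i>0$, then $F$ is the value of*

$$\begin{aligned}\inf\quad&\textstyle\sum_i\big(\lambda_{i,1}(\mu_i^2+\sigma_i^2)+2\lambda_{i,2}\mu_i+\lambda_{i,3}\big)\\ \text{s.t.}\quad&\lambda_i,a_i\in\mathcal Q_+\quad(i\in[d]),\qquad a_d=\lambda_d,\qquad a_1\ge\ell,\\ &(a_{i+1},\lambda_i,a_i)\in E_{\mathcal Q}\quad(i\in[d-1]).\end{aligned}\tag{3}$$

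*Moreover, with $\mu=\sum_i\mu_i$ and $\sigma=\sum_i\sigma_i$, the bound $F$ equals*

$$F_1:=\sup\{\mathbb E\,\ell(\mu+\sigma Z):\mathbb EZ=0,\ \mathbb EZ^2=1\}.$$

*Proof.* The risks $X_i=\mu_i+\sigma_iZ$ have the prescribed moments and add up to $\mu+\sigma Z$. With Lemmas 1 and 3, this gives $F_1\le F\le\operatorname{val}(3)$. It remains to show $\operatorname{val}(3)\le F_1$, and we may assume $F_1<\infty$.

Apply Lemma 2 to the single risk $Z$ and the loss $\ell(\mu+\sigma\,\cdot)$. This is allowed because the moment vector $(1,0,1)$ lies strictly inside the parabola $\{(z^2,2z,1):z\in\mathbb R\}$. We obtain a quadratic $q$ with

$$q(z)\ge\ell(\mu+\sigma z)\quad\forall z,\qquad q_1+q_3\le F_1.$$

Being nonnegative, $q$ is convex. For nonempty $I\subseteq[d]$, put $\mu_I=\sum_{i\in I}\mu_i$, $\sigma_I=\sum_{i\in I}\sigma_i$ and

$$q_I(t)=\frac{\sigma_I}{\sigma}\,q\Big(\frac{t-\mu_I}{\sigma_I}\Big)\in\mathcal Q_+.$$

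For disjoint $I$ and $J$,

$$\frac{x+y-\mu_{I\cup J}}{\sigma_{I\cup J}}=\frac{\sigma_I}{\sigma_{I\cup J}}\cdot\frac{x-\mu_I}{\sigma_I}+\frac{\sigma_J}{\sigma_{I\cup J}}\cdot\frac{y-\mu_J}{\sigma_J},$$

so convexity gives $q_{I\cup J}(x+y)\le q_I(x)+q_J(y)$. Also $q_{[d]}\ge\ell$. Hence $\lambda_i=q_{\{i\}}$ and $a_i=q_{\{i,\dots,d\}}$ are feasible in (3). Since $(X_i-\mu_i)/\sigma_i$ has mean $0$ and variance $1$, their cost is $\sum_i(\sigma_i/\sigma)(q_1+q_3)=q_1+q_3\le F_1$. ∎

Program (3) is (13) in VGE. The proof shows that it reduces to minimizing $q_1+q_3$ over quadratics $q\ge\ell(\mu+\sigma\,\cdot)$. It also shows that perfectly correlated risks come arbitrarily close to the worst case, even when $\ell$ is neither convex nor monotone.

## 4 Fréchet inequalities from histograms

Fix a width $\Delta>0$. The grid $\Gamma(s,n)=\{s,s+\Delta,\dots,s+(n-1)\Delta\}$ cuts $\mathbb R$ into $n+1$ *bins*

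$$(-\infty,s],\quad(s,s+\Delta],\quad\dots,\quad(s+(n-1)\Delta,\infty).$$

We are given $p_{i,j}=\mathbb P(X_i\le s_i+(j-1)\Delta)$ for $j\in[b]$, and we put $p_{i,b+1}=1$. Thus $g_i$ lists the $b$ corresponding indicators and the constant $1$, and $m_i=(p_{i,j})_j$. The functions $\lambda_i^\top g_i$ are exactly those that are constant on each bin of $\Gamma(s_i,b)$. A bin is *empty* if its prescribed mass is zero.

For nonempty intervals we have $(\alpha,\beta]+(\alpha',\beta']=(\alpha+\alpha',\beta+\beta']$, where infinite endpoints are allowed and are omitted from the interval. Since $\Gamma(s,n)+\Gamma(s',n')=\Gamma(s+s',n+n'-1)$, it follows that

$$\text{a bin of }\Gamma(s,n)\text{ plus a bin of }\Gamma(s',n')\text{ is a union of bins of }\Gamma(s+s',n+n'-1).\tag{4}$$

**Definition 2.** Let $\mathcal H_+(s,n)$ be the set of nonnegative functions

$$c(t)=\sum_{j=1}^nc_j\mathbf 1\{t\le s+(j-1)\Delta\}+c_{n+1}.$$

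For $j\in\mathbb Z$, let $c[j]$ be the value of $c$ on *cell* $j$, the interval $(s+(j-2)\Delta,\,s+(j-1)\Delta]$. Thus $c[j]=c_{j'}+\dots+c_{n+1}$, where $j'$ is $j$ clipped to $[n+1]$.

Let $E_{\mathcal H}$ be the set of triples $u\in\mathcal H_+(s,n)$, $v\in\mathcal H_+(s',n')$, $w\in\mathcal H_+(s+s',n+n'-1)$ such that

$$w[k]\le u[j]+v[k+1-j],\qquad w[k]\le u[j]+v[k+2-j]\tag{5}$$

for all $k\in[n+n']$ and $\min(1,k-n'+1)\le j\le\max(n+1,k+1)$.

These polyhedra are (16) and (17) in VGE. The printed formula (16) omits $c_{n+1}$ from its sums. We treat this as a misprint and follow the definition that VGE give in words.

**Lemma 4.** *Such a triple lies in $E_{\mathcal H}$ if and only if $w(x+y)\le u(x)+v(y)$ for all $x,y$.*

*Proof.* By (4), all points $t$ in one bin of $w$ lie in the same sums of a bin of $u$ and a bin of $v$. So it suffices to test $w(t)\le u(x)+v(t-x)$ at one point per bin, namely at $t=s+s'+(k-1)\Delta$ for $k\in[n+n']$.

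As $x$ runs through cell $j$ of $u$, the point $t-x$ runs through $[s'+(k-j)\Delta,\,s'+(k-j+1)\Delta)$. This interval meets exactly the cells $k+1-j$ and $k+2-j$ of $v$. The test is therefore (5) for all $j\in\mathbb Z$. Below the stated range of $j$ both right-hand sides equal $u[1]+v[n'+1]$, and above it both equal $u[n+1]+v[1]$. These two values already occur at the ends of the range. ∎

**Theorem 3.** *Suppose that $\ell$ is bounded or that no bin is empty. Put $\tilde s_i=s_i+\dots+s_d$ and $\tilde n_i=(b-1)(d-i)+b$. Then $F$ is the value of the linear program*

$$\begin{aligned}\inf\quad&\textstyle\sum_{i=1}^d\sum_{j=1}^{b+1}\lambda_{i,j}\,p_{i,j}\\ \text{s.t.}\quad&\lambda_i\in\mathcal H_+(s_i,b),\quad a_i\in\mathcal H_+(\tilde s_i,\tilde n_i)\quad(i\in[d]),\qquad a_d=\lambda_d,\qquad a_1\ge\ell,\\ &(a_{i+1},\lambda_i,a_i)\in E_{\mathcal H}\quad(i\in[d-1]).\end{aligned}\tag{6}$$

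*Proof.* Lemmas 1 and 4 give $F\le\operatorname{val}(6)$, so assume $F<\infty$. Let $\Omega_i$ be the union of the bins of $X_i$ with positive mass. Then $m_i$ is a convex combination, with positive weights, of all the points of the finite set $g_i(\Omega_i)$. Hence Lemma 2 applies.

Take its functions $f_i$ and reset them to $\sup\ell$ on the empty bins, if there are any. The cost is unchanged, each $f_i$ is now nonnegative everywhere, and (1) holds on all of $\mathbb R^d$. As in Theorem 1, the functions (2) then satisfy the constraints of (R). They can be written as

$$a_i(t)=\min\{f_i(B_i)+\dots+f_d(B_d):t\in B_i+\dots+B_d\},$$

where $B_j$ ranges over the bins of $X_j$. By repeated use of (4), each set $B_i+\dots+B_d$ is a union of bins of $\Gamma(\tilde s_i,\tilde n_i)$. So $a_i\in\mathcal H_+(\tilde s_i,\tilde n_i)$, and by Lemma 4 we have a feasible point of (6) with cost at most $F$. ∎

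Program (6) is (18) in VGE. Its constraint $a_1\ge\ell$ amounts to one linear inequality per bin.

The hypothesis excludes no case in which (6) has a finite value. Indeed, if $\ell$ is unbounded then (6) is infeasible, because $a_1$ takes finitely many values, so the equality holds exactly when $F=\infty$. It fails for $\ell(t)=\max(t,0)$ when every top bin is empty, since $F$ is then finite.

## 5 Numerical example

Take $\ell=\mathbf 1_{\ge\beta}$ in Theorem 2, with $z_0=(\beta-\mu)/\sigma>0$. The quadratic $q(z)=\big((1+z_0z)/(1+z_0^2)\big)^2$ majorizes $\mathbf 1_{\ge z_0}$ and has cost $1/(1+z_0^2)$. This bound is attained by the standardized variable $Z$ with values $z_0$ and $-1/z_0$. Hence the semidefinite program returns Cantelli's bound,

$$F=\frac{\sigma^2}{\sigma^2+(\beta-\mu)^2}.$$

The insurance example of VGE has $\beta=15$ and three log-normal claims with location and scale parameters $(-0.3,0.8)$, $(0.4,0.5)$ and $(0.8,0.5)$. These give $\mu\approx5.233$ and $\sigma\approx3.211$, so $F\approx9.75\%$. The value $12.7\%$ reported there is a valid upper bound, but it is not sharp for the printed parameters.

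## 6 Conclusion

The three recursive reformulations follow, under the hypotheses stated above, from one finite-dimensional supporting hyperplane. The semidefinite case needs that hyperplane for a single risk only, and Jensen's inequality then distributes it over all $d$ risks. The linear case needs only the fact that bins add up to unions of bins.
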